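\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf 1[#1]}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\title{Lines through the Superdifferentials of a Submodular Function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The superdifferentials of a submodular function partition $\mathbb R^n$. Iyer and Bilmes introduced a hierarchy of outer bounds on these polyhedra, showed that level $(2,2)$ is exact for $M^\natural$-concave functions, and asked what exactness at a higher constant level provides. It is now known to give polynomial time maximization under every linear perturbation. At level $(2,2)$ it also gives a second property, on which parametric optimization rests: a line meets only $O(n^2)$ superdifferentials. We show that this property fails at the very next level. We construct monotone submodular functions whose superdifferentials are described exactly by exchanges of at most two elements for at most two, and for which a ray from the origin passes through $n^{\Omega(\log n)}$ of them. For these functions a demand query takes polynomial time, but finding an optimal linear contract takes $n^{\Omega(\log n)}$ value or demand queries. We then classify all hereditary families of exchange types for general set functions. The number of superdifferentials along a nonnegative direction is polynomial if and only if the family omits the exchange of one element for two. The ``all substitutes and complements'' family of Baldwin, D\"utting, Feldman and Schlesinger is therefore the unique largest hereditary family with polynomially many critical values.
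\end{abstract}

\section{Introduction}

Let $V$ be a ground set of $n$ elements. A function $f:2^V\to\mathbb R$ is \emph{submodular} if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T\subseteq V$. It is \emph{monotone} if it is nondecreasing under inclusion, and \emph{normalized} if $f(\emptyset)=0$. We identify a vector $x\in\mathbb R^V$ with the modular function $x(S)=\sum_{y\in S}x(y)$, and write $z_+=\max(z,0)$. The \emph{superdifferential} of a set function $f$ at $X$ is
\begin{equation}\label{eq:super}
\partial^f(X)=\{x\in\mathbb R^V: f(Y)-x(Y)\le f(X)-x(X)\ \text{ for all } Y\subseteq V\}.
\end{equation}
These polyhedra cover $\mathbb R^V$ and have disjoint interiors. If $x$ is read as a price vector, $\partial^f(X)$ is the region of prices at which $X$ is demanded.

\paragraph{Superdifferentials and local exchanges:}
Iyer and Bilmes~\cite{IB} define the outer bound $\partial^f_{\triangle(k,k')}(X)$ by keeping in Eqn.~\eqref{eq:super} only the subsets of $X$, the supersets of $X$, and the sets $Y$ with $|Y\setminus X|<k$ and $|X\setminus Y|<k'$. We call $f$ \emph{exact at level $(k,k')$} if this bound equals $\partial^f(X)$ for every $X$. The $M^\natural$-concave, or gross substitutes, functions~\cite{Murota} are exact at level $(2,2)$. The first open problem in~\cite{IB} asks which other classes share their concave behavior, and proposes exactness at a constant level as the condition to study.

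\paragraph{Superdifferentials and parametric optimization:}
Many problems ask for the maximizers of $f-x$ as $x$ moves along a line. Examples are trading value against cost, setting a price, and choosing a linear contract. The standard method lists the superdifferentials that the line crosses, using a constant number of maximizations for each~\cite{ES}. Let $N_f(p,q)$ be the number of sets $X$ for which the line $\{p+sq:s\in\mathbb R\}$ meets the interior of $\partial^f(X)$. Equivalently, $X$ is the unique maximizer of $f-p-sq$ for some $s$. The question we study is whether a local description of the superdifferentials keeps $N_f(p,q)$ polynomial.

\subsection{Motivation and Past Work}

On the convex side, a line with positive direction meets the interiors of at most $n+1$ subdifferentials of a submodular function, because the minimizers form a chain~\cite{Fujishige}. On the concave side, D\"utting, Ezra, Feldman and Kesselheim~\cite{DEFK} proved an $O(n^2)$ bound for gross substitutes functions and used it to compute optimal contracts. In that literature the breakpoints along the line are called \emph{critical values}. Supermodular functions have at most $n$ of them~\cite{DFG,DDPP}.

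The most general positive result we know is due to Baldwin, D\"utting, Feldman and Schlesinger~\cite{BDFS}. It uses the demand types of Baldwin and Klemperer~\cite{BK}, which record how the demanded set can change across a facet. They prove the $O(n^2)$ bound for the family of ``all substitutes and complements'' (ASC), where each change is a one-for-one swap, a pure addition or a pure removal. They also show that demand can be computed with polynomially many value queries whenever the possible changes are few. This covers all functions whose changes have bounded size, a condition also studied by Nguyen and Vohra~\cite{NV}.

Superpolynomial lower bounds are known for parametric shortest paths~\cite{Carstensen,MS}, for coverage functions~\cite{DEFK}, and for functions defined by matchings~\cite{DFG}. D\"utting, Feldman, Gal-Tzur and Rubinstein~\cite{DFGR} proved an exponential query lower bound for contracts with general submodular functions. These constructions use exchanges whose size grows with $n$, such as alternating paths or the carries of a binary counter. To our knowledge, no superpolynomial bound was known for exchanges of bounded size.

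There is some reason to expect a polynomial bound in that case. A polytope with polynomially many edge directions has only polynomially many vertices in any planar projection~\cite{OR}. For a set function, however, the same exchange can be triggered at different thresholds in different places. We show that this suffices for superpolynomial growth.

\subsection{Our Contributions}
\begin{itemize}
\item We construct normalized monotone submodular functions that are exact at level $(3,3)$ and have $N_f(0,q)\ge n^{(1/24-o(1))\log_2 n}$ for a positive $q$ (Theorem~\ref{thm:main}). Thus level $(k,k')$ of the hierarchy has polynomial parametric complexity if and only if $\min(k,k')\le2$.

\item We show that the obstacle applies to every algorithm. At level $(3,3)$, finding an optimal linear contract requires $n^{\Omega(\log n)}$ value or demand queries, although each demand query can be answered in polynomial time (Theorem~\ref{thm:contract}).

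\item For general set functions we classify the hereditary families of exchange types (Theorem~\ref{thm:class}). Those contained in ASC have $O(n^2)$ critical values, and every other one allows $n^{\Omega(\log n)}$. In particular, exchanges of three elements already suffice.
\end{itemize}

Both constructions are sums of hinge functions indexed by a tree. The set chosen in one layer of the ground set determines the thresholds of all later layers. The hinges are placed far apart, so that a short exchange crosses at most one of them. Replaying a smaller instance several times is the idea behind Carstensen's bound~\cite{Carstensen,MS}. Subdividing a polytope by non-crossing hyperplanes goes back to the theory of splits~\cite{HJ,JS}. The contract bound follows the equal-revenue method of~\cite{DFGR}. What is new is a way to replay an instance without creating a long exchange at \emph{any} price vector, on or off the line.

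\subsection{Road-Map of this paper}
Section~\ref{sec:poly} collects the polyhedral tools and reviews the known upper bounds. Section~\ref{sec:main} gives the submodular construction, and Section~\ref{sec:contract} applies it to contracts. Section~\ref{sec:class} proves the classification. Section~\ref{sec:concl} lists what remains open.

\section{Polyhedral aspects of the Superdifferential Partition}\label{sec:poly}

\subsection{Adjacent sets and the outer bounds}

Distinct sets $X,Y$ are \emph{adjacent} if, for some $x$, they are the only two maximizers of $f-x$. The \emph{type} of the pair is the unordered pair $(|X\setminus Y|,|Y\setminus X|)$, and its \emph{length} is $|X\sd Y|$.

The polyhedron $\partial^f(X)$ has nonempty interior, and the normals $1_Y-1_X$ in Eqn.~\eqref{eq:super} are pairwise non-proportional. Hence the irredundant inequalities are exactly those with $Y$ adjacent to $X$. It follows that $f$ is exact at level $(k,k')$ if and only if every adjacent pair is nested or has both entries of its type below $\min(k,k')$. For arbitrary set functions, exactness at level $(2,2)$ is therefore the ASC condition.

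\subsection{Two tests for adjacency}

Fix $X$ and $Y$. For a set function $\phi$ and $T\subseteq X\sd Y$, let
\[
\Gamma_\phi(T)=\phi(X\sd T)+\phi(Y\sd T)-\phi(X)-\phi(Y).
\]
This quantity is linear in $\phi$ and vanishes when $\phi$ is modular plus a constant.

\begin{lemma}\label{lem:split}
(i) If $X,Y$ are adjacent for $f$, then $\Gamma_f(T)<0$ whenever $\emptyset\ne T\subsetneq X\sd Y$.

(ii) Let $\phi=\psi\circ a$, where $\psi:\mathbb R\to\mathbb R$ is concave. If $\Gamma_a(T)=0$ and $a(X\sd T)$ lies weakly between $a(X)$ and $a(Y)$, then $\Gamma_\phi(T)\ge0$.
\end{lemma}
\begin{proof}
For (i), note that $\Gamma_f=\Gamma_{f-x}$, and that neither $X\sd T$ nor $Y\sd T$ maximizes $f-x$. Part (ii) is the concavity of $\psi$.
\end{proof}

The second test lets us restrict attention to short pairs.

\begin{lemma}\label{lem:triangle}
If $X,Y$ are adjacent and $|X\sd Y|\ge2$, then some $Z\notin\{X,Y\}$ with $X\cap Y\subseteq Z\subseteq X\cup Y$ is adjacent to both.
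\end{lemma}
\begin{proof}
Restrict $f$ to the subcube spanned by $X$ and $Y$. A pair in this subcube is adjacent for the restriction if and only if it is adjacent for $f$, since the other coordinates can be fixed by extreme prices. The convex hulls of the sets of maximizers form a polyhedral subdivision of the subcube, whose edges are the adjacent pairs. The edge $XY$ lies in a two-dimensional cell. Let $Z$ be a third vertex of that cell. The only vertices of the subcube in the plane of $X,Y,Z$ are these three and the antipode of $Z$. The antipode is not in the cell, since otherwise $XY$ would be a diagonal. So the cell is the triangle $XYZ$.
\end{proof}

\subsection{The known tractable cases}

We include short proofs of two known facts for comparison.

\begin{proposition}[see \cite{BDFS}]\label{prop:demand}
If all adjacent pairs have length at most a constant $k$, then for every $x$ a maximizer of $f-x$ can be found with $O(n^{k+1})$ value queries.
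\end{proposition}
\begin{proof}
Let $V=\{1,\dots,n\}$, and break ties by a lexicographic perturbation of $x$. Let $X_i$ be the best subset of $\{1,\dots,i\}$. If $X_i\ne X_{i-1}$, make the later elements prohibitively expensive and raise the price of $i$ until these two sets tie. This shows that they are adjacent. So $X_i$ is found by searching within distance $k$ of $X_{i-1}$.
\end{proof}

\begin{proposition}[the rank argument of \cite{DEFK,BDFS}]\label{prop:upper}
We have $N_f(p,q)\le\binom{n+1}2+1$ in each of two cases:
\begin{enumerate}
\item[(i)] all adjacent pairs have length at most two;
\item[(ii)] $q\ge0$, and every adjacent pair is nested or of type $(1,1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
A small perturbation of the line does not decrease $N_f$. We may thus assume that the numbers $|q(y)|$ are distinct and nonzero, that $q>0$ in case (ii), and that no point of the line has three maximizers. Consecutive maximizers are then adjacent, and $q(X)$ is strictly monotone along the line. Let $\hat q(y)$ be the rank of $|q(y)|$, taken with the sign of $q(y)$. On every permitted exchange, $\hat q$ and $q$ change in the same direction. The integer $\hat q(X)$ ranges over an interval of length $\binom{n+1}2$.
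\end{proof}

\section{Submodular functions that are exact at level $(3,3)$}\label{sec:main}

\begin{theorem}\label{thm:main}
For every large $n$ there are a normalized monotone submodular function $F$ on $n$ elements and a positive vector $q$ such that:
\begin{enumerate}
\item $\partial^F(X)=\partial^F_{\triangle(3,3)}(X)$ for all $X$;
\item the ray $\{sq:s>0\}$ meets the interiors of at least $n^{(1/24-o(1))\log_2n}$ superdifferentials of $F$.
\end{enumerate}
The function can be evaluated in polynomial time, and all numbers have polynomial bit length.
\end{theorem}

\subsection{The construction}

Fix integers $B,L\ge2$. The ground set consists of \emph{layers} $V_1,\dots,V_L$. Layer $l$ is the disjoint union of \emph{buckets} $V_{l,0},\dots,V_{l,B-1}$, each of size $r_l=8^{L-l+1}B$. Put
\[
R=\sum_l r_l,\qquad n=BR,\qquad U_{l,j}=\bigcup_{i\ge j}V_{l,i}\quad(0\le j\le B).
\]
Thus $U_{l,0}=V_l$, $U_{l,B}=\emptyset$, and $8B^2\le n\le\frac87B^28^L$. A set is \emph{balanced} if it has exactly $r_l$ elements in layer $l$ for every $l$. Define
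\begin{equation}\label{eq:m}
m(X)=-(|X|-R)^2-\sum_{l=1}^L\sum_{j=0}^{B-1}\bigl(|X\cap U_{l,j}|-r_l\bigr)_+ .
\end{equation}
This function is $0$ on balanced sets and at most $-1$ on all other sets.

We use words over the alphabet $\{0,\dots,B-1\}$. For a word $v$ of length at most $L$, let $O_v=\bigcup_iV_{i,v_i}$. A word of length $L$ is a \emph{leaf}. A word of length $l-1$, where $1\le l\le L$, is a \emph{node of layer $l$}. For such a node and $1\le j\le B$, define
\begin{align}
d_v(X)&=|O_v\setminus X|+(|X|-R)_+,\\
h_{v,j}(X)&=\min\bigl(|X\cap U_{l,j}|,\,r_l\bigr)+2r_l-8j-d_v(X).\label{eq:h}
\end{align}
We call the functions $h_{v,j}$ \emph{hinges}. Since $8B\le r_l$,
\begin{equation}\label{eq:hbounds}
r_l-d_v\le h_{v,j}\le3r_l-8-d_v,\qquad h_{v,j}\ge h_{v,j+1}+8 .
\end{equation}

Next we choose the direction. Let $\eps_l=n^{-3^l}$. For $y\in V_{l,j}$, put $w(y)=j\eps_l$ and $q(y)=w(y)+1/R$. Then $q=1+w$ on balanced sets. Also $w(V)<1$, and
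\begin{equation}\label{eq:tail}
w(V_{l+1}\cup\dots\cup V_L)\le nB\eps_l^3\le\eps_l/2 .
\end{equation}

For use in Section~\ref{sec:contract}, we allow any collection of leaves with nonzero last letter to be \emph{marked}. Theorem~\ref{thm:main} needs no marks. For a nonempty word $v$, let
\[
e_v=1+w(O_v)-\eps_L\ind{v\text{ is a marked leaf}}\in[1,2).
\]
Put $\rho_l=2B\sum_{i>l}\eps_i$ and $\eta_l=2\rho_l/\eps_l$. Then $\rho_l\le4B\eps_l^3\le\eps_l$, $\eta_l\le\eps_l/4$, and $\eta_L=0$. For a node $v$ of layer $l$, define the nonnegative weights
\begin{equation}\label{eq:weights}
\lambda_{v,j}=\eps_le_{vj}-\rho_l\quad(1\le j<B),\qquad
\lambda_{v,B}=2B\eps_l-\sum_{j<B}\lambda_{v,j}.
\end{equation}
Finally, let
\begin{equation}\label{eq:f}
g=-\sum_{\text{nodes }v}\ \sum_{j=1}^B\lambda_{v,j}\,(h_{v,j})_+,\qquad f=n^3m+g .
\end{equation}

When $X$ nearly contains $O_v$ and is not too large, the hinges of $v$ are positive and impose the thresholds $e_{vj}$ on layer $l$. As $X$ moves away from $O_v$, these thresholds are switched off one element at a time.

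\subsection{Exactness of the outer bound}

A node $v$ of layer $l$ is \emph{live} at $X$ if $d_v(X)<3r_l$. A hinge $h$ is \emph{critical} at $X$ if $|h(X)|<4$. By Eqn.~\eqref{eq:hbounds}, all hinges of a node that is not live are at most $-8$.

\begin{lemma}\label{lem:sep}
The nodes that are live at $X$ are the prefixes of a single word. At most one hinge is critical at $X$.
\end{lemma}
\begin{proof}
Extending a word does not decrease $d_v$, so prefixes of live nodes are live. Suppose that two live nodes $v',v''$ first differ in position $l$. Then $d_{v'}+d_{v''}<6r_{l+1}=\frac34r_l$. Let $W$ be the union of the buckets that they name in layers $1,\dots,l$. Then
\[
d_{v'}(X)+d_{v''}(X)\ge|W\setminus X|+(|X|-R)_+\ge|W|-R=r_l-\sum_{i>l}r_i>\tfrac67r_l,
\]
a contradiction.

If a node $v$ of layer $l$ is a proper prefix of a live node, then $d_v(X)<3r_{l+1}$, so $h_{v,j}(X)>\frac58r_l>4$ for all $j$. Only the longest live node can therefore have a critical hinge. Its hinges differ from one another by at least $8$.
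\end{proof}

At most one node in each layer contributes to $g(X)$, so $0\le-g\le\sum_l6B\eps_lr_l<1$. Since $|m|\le2n^2$, we also have $-3n^5\le f\le0$.

\begin{lemma}\label{lem:exact}
The function $f$ is submodular, and every adjacent pair satisfies $|X\setminus Y|\le2$ and $|Y\setminus X|\le2$.
\end{lemma}
\begin{proof}
The mixed second differences of $n^3m$ are at most $-2n^3$, and those of $g$ are at most $2$. Hence $f$ is submodular.

Suppose that some adjacent pair violates the claim, and choose such a pair $X,Y$ of minimum length. By Lemma~\ref{lem:triangle}, both $|X\setminus Y|$ and $|Y\setminus X|$ are at most $4$.

\emph{Step 1: dividing $X\sd Y$ into atoms.}
The set $V$, the sets $U_{l,j}$ and the buckets form a laminar family $\mathcal L$. Process its members in order of increasing size. Within each, pair unpaired elements of $X\setminus Y$ with unpaired elements of $Y\setminus X$ for as long as possible. Call the resulting pairs and the leftover single elements \emph{atoms}. Their number is $\max(|X\setminus Y|,|Y\setminus X|)$, which is $3$ or $4$.

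Let $S\in\mathcal L$. An atom changes $|X\cap S|$ only if exactly one of its elements is in $S$. All such elements were still unpaired after $S$ was processed, so they lie on the same side of $X\sd Y$. Thus all atoms that change $|X\cap S|$ change it by one, in the same direction.

\emph{Step 2: the hinges are additive over atoms.}
Let $T$ be a nonempty proper union of atoms. By Step 1 and Lemma~\ref{lem:split}(ii), each concave term of Eqn.~\eqref{eq:m} has $\Gamma(T)\ge0$. These quantities are integers. If one were positive, then $\Gamma_f(T)\ge n^3-2>0$, contrary to Lemma~\ref{lem:split}(i). So all of them vanish.

Consider a term $\psi(|\cdot\cap S|)$ of $m$. If two or more atoms change $|X\cap S|$, take $T$ to be one of them. Then $\Gamma(T)=0$ says that the first and last increments of $\psi$ between $|X\cap S|$ and $|Y\cap S|$ agree. Hence $\psi$ is affine on that interval. For $S=V$ this is impossible, so at most one atom changes $|X|$.

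It follows that the changes in $(|X|-R)_+$ and in $\min(|X\cap U_{l,j}|,r_l)$ are additive over atoms. The same is then true of every hinge: $h(X\sd T)-h(X)$ is the sum of the changes caused by the separate atoms of $T$.

\emph{Step 3: an atom changes a hinge by at most one.}
Up to a constant, $h_{v,j}$ is the difference of the functions
\[
|X\cap O_v|+\min(|X\cap U_{l,j}|,r_l)\qquad\text{and}\qquad(|X|-R)_+ .
\]
Both have all marginal values in $\{0,1\}$. Adding or removing an element therefore changes the difference by at most one. A swap changes the first function by at most one and leaves the second unchanged.

\emph{Step 4: splitting the pair.}
There are at most four atoms. So if $h$ is not critical at $X$, then $h_+$ equals $h$ on all the sets $X\sd T$, or equals $0$ on all of them. In both cases $\Gamma_{h_+}(T)=0$. If no hinge is critical, any single atom $T$ has $\Gamma_f(T)=0$, a contradiction.

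Otherwise let $h$ be the unique critical hinge. If some atom leaves $h$ unchanged, let $T$ be that atom. If two atoms change $h$ in opposite directions, let $T$ be their union. If neither occurs, let $T$ be any atom. As there are at least three atoms, $T$ is proper. In each case $h(X\sd T)$ lies weakly between $h(X)$ and $h(Y)$. Lemma~\ref{lem:split}(ii) gives $\Gamma_f(T)\ge0$, again a contradiction.
\end{proof}

\subsection{The superdifferentials along the ray}

Order the leaves lexicographically. If $u$ is not the last leaf, let $u^+$ be its successor, and let $l(u)$ be the first position in which they differ. Define
\[
I_u=\bigl(e_u,\ e_{u^+}-\eta_{l(u)}\bigr),
\]
and put $I_u=(e_u,\infty)$ for the last leaf. With $l=l(u)$, Eqn.~\eqref{eq:tail} gives $e_{u^+}\ge q(O_u)+r_l\eps_l-\eps_l/2-\eps_L$. So the right endpoint of $I_u$ exceeds $q(O_u)\ge e_u$, and $I_u$ is nonempty.

\begin{lemma}\label{lem:window}
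\begin{enumerate}
\item[(i)] For $0\le t\le n$, every maximizer of $f+tq$ is balanced.
\item[(ii)] For $t\in I_u$, the set $O_u$ is the unique maximizer of $f+tq$ among balanced sets.
\item[(iii)] For $t<e_{u^+}$, the set $O_{u^+}$ is not a maximizer of $f+tq$ among balanced sets.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $q(V)\le B+1\le n$, an unbalanced set has value at most $-n^3+n^2$. A balanced set has value at least $-1$. This proves (i).

Fix a leaf $u$. At $O_u$, the hinges of the prefixes of $u$ are at least $r_L$. No other node is live, so all other hinges are at most $-8$. Let
\[
g_u=-\sum_{v\text{ a proper prefix of }u}\ \sum_j\lambda_{v,j}h_{v,j}.
\]
Then $g\le g_u$ everywhere, with equality at $O_u$ and at every set one swap away from it.

On balanced sets $h_{v,j}(X)$ equals $|X\cap U_{l,j}|+|X\cap O_v|$ plus a constant. So on balanced sets $g_u+tq$ is modular, up to a constant. Write $v$ for the prefix of $u$ of length $l-1$. By Eqn.~\eqref{eq:weights}, the coefficient of an element of $V_{l,j}$ is
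\begin{equation}\label{eq:coef}
a_l(j)=\sum_{i=1}^{j}\bigl(\eps_l(t-e_{vi})+\rho_l\bigr)-\rho_l\ind{j=u_l}.
\end{equation}
The last term comes from the longer prefixes, whose weights sum to $\rho_l$.

The numbers $e_{vi}$ increase with $i$. Hence $u_l$ is the unique maximizer of $a_l$ provided that
\begin{equation}\label{eq:cond}
t>e_{vu_l}\ \text{ if }u_l\ge1,\qquad\text{and}\qquad t<e_{v(u_l+1)}-\eta_l\ \text{ if }u_l\le B-2 .
\end{equation}
Let $t\in I_u$. The first condition holds because $e_{vu_l}\le e_u$. The second is needed only when $u$ is not the last leaf and $l\le l(u)$. For $l=l(u)$ we have $e_{v(u_l+1)}=e_{u^+}$. For $l<l(u)$, Eqn.~\eqref{eq:tail} gives $e_{v(u_l+1)}-e_{u^+}\ge r_l\eps_l-\eps_l/2>\eta_l$. So Eqn.~\eqref{eq:cond} holds in every layer.

The bucket $V_{l,u_l}$ has exactly $r_l$ elements. Thus $O_u$ is the unique balanced maximizer of $g_u+tq$, and therefore of $g+tq$. This proves (ii).

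For (iii), apply Eqn.~\eqref{eq:coef} to the leaf $z=u^+$ and the layer $l=l(u)$. Replace one element of $V_{l,z_l}$ in $O_z$ by an element of $V_{l,z_l-1}$. The gain is $a_l(z_l-1)-a_l(z_l)=\eps_l(e_z-t)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $M=n^{10}/\eps_L$ and
\begin{equation}\label{eq:F}
F=f-f(\emptyset)+Mq .
\end{equation}
This function is normalized, and it is monotone because $Mq(y)\ge3n^5$ for all $y$. Adding a modular function preserves submodularity and adjacency. By Lemma~\ref{lem:exact}, $F$ is submodular and exact at level $(3,3)$. Each $I_u$ contains a point $t\in(1,2)$. By Lemma~\ref{lem:window}, the vector $(M-t)q$ then lies in the interior of $\partial^F(O_u)$. So the ray meets $B^L$ interiors.

For a prescribed size $n_0$, take $B=\lfloor n_0^{1/4}/2\rfloor$ and $L=\lfloor\frac16\log_2n_0\rfloor$. Then $n\le n_0$, and $B^L$ and $B^{L-1}$ are both $n_0^{(1/24-o(1))\log_2n_0}$. Pad the ground set with elements of zero marginal value and positive $q$. This adds only adjacent pairs of type $(0,1)$.

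To evaluate $F$, find the live nodes one layer at a time. The bit lengths are $O(3^L\log n)$, and $3^L\le n$.
\end{proof}

\section{Optimal contracts at level $(3,3)$}\label{sec:contract}

In the combinatorial contract problem~\cite{DEFK}, we are given a monotone reward function $G$ and a modular cost $c\ge0$. A principal offers a share $\alpha\in[0,1]$. An agent picks a set $X$ that maximizes $\alpha G(X)-c(X)$, with ties resolved in favor of the principal. The principal receives $(1-\alpha)G(X)$ and seeks the best $\alpha$. The problem is solvable in polynomial time for gross substitutes rewards~\cite{DEFK}.

A \emph{demand query} returns a maximizer of $G-x$ for a given $x$, with lexicographic tie-breaking. At level $(3,3)$, for submodular $G$, adjacent pairs have length at most $4$: a nested pair of length two or more would violate Lemma~\ref{lem:split}(i). By Proposition~\ref{prop:demand}, a demand query then costs $O(n^5)$ value queries.

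\begin{theorem}\label{thm:contract}
Suppose a randomized algorithm finds an optimal contract with probability at least $1/2$ for every normalized monotone submodular reward that is exact at level $(3,3)$. Then it makes at least $n^{(1/24-o(1))\log_2n}$ value or demand queries in the worst case.
\end{theorem}

We first show that the marks control the sign of $q(X)-t$ along the line.

\begin{lemma}\label{lem:revenue}
Let $1\le t\le n$, and let $X$ maximize $f+tq$. If $q(X)>t$, then $e_u\le t<q(O_u)$ for some marked leaf $u$.
\end{lemma}
\begin{proof}
The set $X$ is balanced. If $X'$ is a balanced maximizer at some $t'>t$, then $q(X)\le q(X')$, as one sees by adding the two optimality inequalities. Let $u$ be the last leaf with $e_u\le t$. It exists because the first leaf has $e_u=1$.

Suppose that $t$ is smaller than the right endpoint of $I_u$. Then $q(X)\le q(O_u)$ by Lemma~\ref{lem:window}(ii). So $q(X)>t$ implies $e_u\le t<q(O_u)$, which forces $u$ to be marked.

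Otherwise $e_z-\eta_l\le t<e_z$, where $z=u^+$ and $l=l(u)$. Since $\eta_L=0$, we have $l<L$. Thus $z$ has only zeros after position $l$, it is unmarked, and $e_z=q(O_z)$. Lemma~\ref{lem:window}(ii) gives $q(X)\le q(O_z)$. If equality held, the difference between the values of $X$ and $O_z$ would not depend on $t$. Then $O_z$ would also be optimal at $t$, contrary to Lemma~\ref{lem:window}(iii). Hence $w(X)<w(O_z)$.

Both $w(O_z)$ and $w(X\cap(V_1\cup\dots\cup V_l))$ are integer multiples of $\eps_l$. By Eqn.~\eqref{eq:tail}, $q(X)\le e_z-\eps_l/2<t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contract}]
Parametrize the positive shares by $\alpha(t)=M/(2(M-t))$, where $t\le M/2$. The share $0$ earns nothing. Add one element $y_0$ to the ground set, and define
\[
G(X)=F(X\cap V)+M^2\ind{y_0\in X},\qquad c|_V=\tfrac M2\,q,\qquad c(y_0)=\alpha(1)M^2 .
\]
The function $G$ is normalized, monotone, submodular and exact at level $(3,3)$. At the share $\alpha(t)$, the agent chooses from $V$ a maximizer $X$ of $f+tq$. The agent takes $y_0$ if $t>1$ and does not take it if $t<1$.

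Let $P$ be the principal's payoff, and put $\Pi=(2P-M^2)/M$. We have $0\le F\le2nM$. So $\Pi<0$ if $y_0$ is not taken. If it is taken, then
\[
\Pi=q(X)+\frac{f(X)-f(\emptyset)}M-t\cdot\frac{M^2+F(X)}{M(M-t)} .
\]
For $t\ge1$ the last fraction is at least $1$. Since $q(V)\le n-1$, this gives $\Pi<0$ for $t\ge n$. For $1\le t\le n$ the fraction is at most $1+6n/M$, and so
\[
|\Pi-(q(X)-t)|\le(3n^5+6n^2)/M\le\eps_L/10 .
\]

If $u$ is marked, then $t=q(O_u)-\eps_L/2$ lies in $I_u$ and gives $\Pi\ge0.4\,\eps_L$. By Lemma~\ref{lem:revenue}, any $t$ outside the intervals $[e_u,q(O_u))$ of the marked leaves gives $\Pi\le0.1\,\eps_L$. These intervals are disjoint for different leaves. So when exactly one leaf is marked, an optimal contract identifies it.

Choose a node $v$ of layer $L$ uniformly at random, and mark only the leaf $v1$. The costs do not depend on $v$. The mark changes only the weights $\lambda_{v,1}$ and $\lambda_{v,B}$. It therefore changes $f(X)$ only if $v$ is live at $X$, and no node of layer $L$ is live at $\emptyset$. By Lemma~\ref{lem:sep}, each value query is affected by at most one of the $B^{L-1}$ choices of $v$.

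Compare a deterministic algorithm with its run on the unmarked instance. With $Q$ value queries, it succeeds for at most $Q+1$ choices of $v$. Averaging over the random bits gives $Q\ge B^{L-1}/2-1$ for randomized algorithms. Simulating demand queries loses a factor $O(n^5)$. The parameters chosen in the proof of Theorem~\ref{thm:main}, with one element reserved for $y_0$, give the stated bound.
\end{proof}

The hardness persists for explicitly given rewards. Take $B$ to be a power of two, and mark $v1$ whenever the bits of $v$ satisfy a given 3-CNF formula. The formula may have $(L-1)\log_2B=\Theta(\log^2n)$ variables, and $G$ can still be evaluated in polynomial time. If the formula is satisfiable, an optimal contract reveals a satisfying assignment. An algorithm running in time $n^{o(\log n)}$ would thus contradict the Exponential Time Hypothesis~\cite{IPZ}.

\section{A Classification of Exchange Types}\label{sec:class}

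We now consider arbitrary set functions. A family $\mathcal T$ of types is \emph{hereditary} if, whenever it contains $(a,b)$, it contains every nonzero $(a',b')$ with $a'\le a$ and $b'\le b$. Each level of the hierarchy is such a family, as is ASC, and as is any bound on the length. Let $N_{\mathcal T}(n)$ be the maximum of $N_f(p,q)$ over all $p$, all $q\ge0$, and all $f$ on $n$ elements whose adjacent pairs have types in $\mathcal T$.

\begin{theorem}\label{thm:class}
Let $\mathcal T$ be hereditary.
\begin{enumerate}
\item If $(1,2)\notin\mathcal T$, then $N_{\mathcal T}(n)\le\binom{n+1}2+1$.
\item If $(1,2)\in\mathcal T$, then $N_{\mathcal T}(n)\ge n^{(1/40-o(1))\log_2n}$. This holds already for normalized monotone functions and positive rays from the origin.
\end{enumerate}
\end{theorem}

In the first case $\mathcal T$ contains only $(1,1)$ and types of the form $(0,b)$, so Proposition~\ref{prop:upper} applies. For the second case we need a function with only the types $(0,1)$, $(0,2)$, $(1,1)$ and $(1,2)$.

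The function of Section~\ref{sec:main} does not qualify, since a swap in one layer can trigger a swap in another. We therefore drop the cardinality constraints. In their place we use hinges in which one new element displaces two old ones.

\subsection{The construction}

We keep the terms layer, bucket, node and leaf, and the notation $O_v$, but redefine all other symbols. Buckets and letters are now numbered $1,\dots,B$, and the bucket size is $r_l=192B\cdot32^{L-l}$. Thus $n\le7B^232^L$. Write $V_{<l}$ for the union of the layers before $l$.

For $1\le i\le2B$, let $\omega_{l,i}$ be the modular function supported on $V_l$ with
\[
\omega_{l,i}(y)=\ind{k\ge i}+\ind{k+B\ge i}\qquad(y\in V_{l,k}).
\]
For a node $v$ of layer $l$, define
\[
d_v(X)=|(X\cap V_{<l})\sd O_v|,\qquad h_{v,i}(X)=\tfrac32r_l+24i-\omega_{l,i}(X)-d_v(X).
\]
Since $48B\le r_l/4$, we have
\begin{equation}\label{eq:hb2}
h_{v,i}\le\tfrac74r_l-d_v,\qquad h_{v,i+1}\ge h_{v,i}+24 .
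\end{equation}
If $X$ agrees with $O_{vj}$ on the first $l$ layers, then
\begin{equation}\label{eq:signs}
h_{v,i}(X)\le-r_l/4\ \text{ for }i\le j,\qquad h_{v,i}(X)\ge r_l/2\ \text{ for }i>j .
\end{equation}
Our function has the form
\begin{equation}\label{eq:f2}
f=a-\sum_{l=1}^L\ \sum_{v\text{ of layer }l}\Bigl(\Lambda_l\,(2r_l-d_v)_+^2+\sum_{i=1}^{2B}\lambda_{v,i}\,(h_{v,i})_+\Bigr),
\end{equation}
where $a$ is modular and $0\le\lambda_{v,i}\le\Lambda_l$.

\subsection{The exchange types}

\begin{lemma}\label{lem:types}
For any function of the form~\eqref{eq:f2}, every adjacent pair has length at most two or has type $(1,2)$.
\end{lemma}
\begin{proof}
Take a counterexample $X,Y$ of minimum length. By Lemma~\ref{lem:triangle}, $3\le|X\sd Y|\le6$. Let $C$ be the subcube spanned by $X$ and $Y$.

\emph{Step 1: the form of $f$ on $C$.}
Call a node $v$ of layer $l$ live if $d_v(X)<3r_l$. By Eqn.~\eqref{eq:hb2}, the terms of the other nodes vanish on $C$. Prefixes of live nodes are live. Two live nodes that first differ in position $l$ would satisfy $2r_l\le d_{v'}(X)+d_{v''}(X)<6r_{l+1}$, which is false. So the live nodes are the prefixes of a single node $v$. Let $l$ be its layer.

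Flipping one element changes a hinge by at most $2$. Thus $h_+$ is affine on $C$ unless $|h(X)|<12$, in which case we call $h$ critical. Consider a proper prefix $v'$ of $v$, of layer $i$, with next letter $j$. On the first $i$ layers, $X$ differs from $O_{v'j}$ in fewer than $3r_{i+1}$ elements. By Eqn.~\eqref{eq:signs}, each hinge of $v'$ has absolute value more than $r_i/4-6r_{i+1}=r_i/16\ge12$ at $X$. So only $v$ can have a critical hinge, and by Eqn.~\eqref{eq:hb2} it has at most one.

On $C$, therefore, $f$ is the sum of an affine function, concave functions of $d_{v'}$ for the prefixes $v'$ of $v$, and at most one term $-\lambda h_+$ with $h$ a critical hinge of $v$.

\emph{Step 2: the elements of the earlier layers.}
Call the elements of $(X\sd Y)\cap V_{<l}$ \emph{controls}. Flipping a control in $X$ changes $d_v$ by $+1$ or $-1$, and we call this its sign. List the controls in order of layer. For each prefix $v'$, the function $d_{v'}$ counts the signed flips in an initial segment of this list.

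Suppose both signs occur. Let $y'$ be the first control whose sign differs from that of the first control. Let $y$ be its predecessor, and put $T=\{y,y'\}$. Flipping $T$ does not change $d_v$ or any hinge of $v$. It changes $d_{v'}$ only if the segment of $v'$ ends at $y$, and then all controls in that segment have the same sign. Lemma~\ref{lem:split}(ii) gives $\Gamma_f(T)\ge0$, a contradiction.

So all controls have the same sign. Every concave function of a $d_{v'}$ then has $\Gamma(T)\ge0$ for every $T$. By Lemma~\ref{lem:split}(i), a critical hinge $h$ must exist.

By Eqn.~\eqref{eq:hb2}, $d_v\le\frac74r_l+18\le2r_l$ on $C$. If there were two or more controls, we could take $T$ to be one of them. The quadratic term of $v$ would contribute at least $2\Lambda_l$ to $\Gamma_f(T)$, and the term $-\lambda h_+$ at least $-2\lambda$. This is again a contradiction. So there is at most one control.

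\emph{Step 3: the critical hinge.}
For $y\in X\sd Y$, let $\sigma(y)=h(X)-h(X\sd\{y\})\in\{0,\pm1,\pm2\}$. By Lemma~\ref{lem:split}, for every nonempty proper $T\subset X\sd Y$, the sums of $\sigma$ over $T$ and over its complement have strictly opposite signs. In particular both signs occur, and no nonempty proper subset sums to zero.

There are at least three elements, so there is no zero and no pair of opposite values. Hence, for some $s=\pm1$, the values are $2s$ and $-s$. If $-s$ occurred only once, then $2s$ would occur at least twice, and taking $T$ to be one such element would violate the sign condition. So $\{2s,-s,-s\}$ occurs among the values. It sums to zero, and must therefore be all of them.

The element with value $2s$ lies in $V_l$. There is at most one control, so at least one element with value $-s$ also lies in $V_l$. Within $V_l$, positive values belong to elements of $Y\setminus X$ and negative values to elements of $X\setminus Y$. The pair thus has length three and is not nested. Its type is $(1,2)$, contrary to its choice.
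\end{proof}

\subsection{The superdifferentials along the ray}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
It remains to choose the parameters in Eqn.~\eqref{eq:f2}. Let $\delta_l=(2B+1)^{-l}$. Put $\tau_v=0$ for the empty word, and $\tau_{vj}=\tau_v+2j\delta_l$ for a node $v$ of layer $l$. The intervals $J_{vj}=[\tau_{vj},\tau_{vj}+\delta_l]$ lie in $[0,1]$, and they are nested along each branch of the tree.

Let $\mu_0=0$ and $\mu_j=16^j$ for $j\ge1$. For scale factors $\eps_l>0$, nodes $v$ of layer $l$, indices $1\le i\le B$ and elements $y\in V_{l,k}$, define
\begin{align*}
q(y)&=3\eps_l\mu_k/\delta_l,&
a(y)&=-q(y)-\eps_l\bigl(3\mu_k(2k-1)+\mu_B+\mu_k\bigr),\\
\lambda_{v,i}&=\eps_l(\mu_i-\mu_{i-1}),&
\lambda_{v,B+i}&=3(1-\tau_v)\eps_l(\mu_i-\mu_{i-1})/\delta_l,
\end{align*}
and $\Lambda_l=3\eps_l\mu_B/\delta_l$. All weights lie in $[0,\Lambda_l]$. Set $\eps_L=1$, and choose $\eps_{L-1},\dots,\eps_1$ in turn so that
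\begin{equation}\label{eq:scale}
\eps_l>\sum_{i>l}(2B+4r_i)\Lambda_i .
\end{equation}

Fix a leaf $u$ and $t\in J_u$. We bound $f$ from above by an affine function $f_u$, in three steps.
\begin{itemize}
\item Drop all terms of nodes that are not prefixes of $u$. They are nonpositive, and they vanish at $O_u$.
\item For each proper prefix $v$, of layer $l$, replace $(h_{v,i})_+$ by $0$ if $i\le u_l$, and by $h_{v,i}$ if $i>u_l$.
\item Replace $(2r_l-d_v)_+^2$ by its tangent $4r_l^2-4r_ld_v$.
\end{itemize}
Then $f\le f_u$, and Eqn.~\eqref{eq:signs} gives equality at $O_u$.

Let $v$ be the prefix of layer $l$, let $j=u_l$, and put $s=(t-\tau_v)/\delta_l\in[2j,2j+1]$. We compute the coefficient of $y\in V_{l,k}$ in $f_u+tq$. The hinges $h_{v,i}$ with $j<i\le B$ contribute $\eps_l(\mu_B-\mu_j+\mu_k-\mu_{\min(j,k)})$. Those with $i>B$ contribute $(1-\tau_v)q(y)$. Adding $a(y)+tq(y)$ gives $\eps_lb_k$, where
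\[
b_k=3\mu_k(s-2k+1)-\mu_j-\mu_{\min(j,k)} .
\]
The longer prefixes contribute less than $\eps_l$ in absolute value, by Eqn.~\eqref{eq:scale}.

Now $b_j\ge\mu_j$. For $k>j$ we have $b_k\le-2\mu_j$. For $k<j$ we have
\[
b_k\le\mu_k\bigl(6(j-k+1)-16^{j-k}-1\bigr)\le-\mu_k .
\]
So the coefficient is positive for elements of $O_u$ and negative for all other elements. Hence $O_u$ is the unique maximizer of $f_u+tq$, and therefore of $f+tq$.

For large $M$, the function $F=f-f(\emptyset)+Mq$ is normalized and monotone. It has the exchange types of Lemma~\ref{lem:types}, and the ray $\{sq:s>0\}$ meets the interior of $\partial^F(O_u)$ for all $B^L$ leaves $u$. For a prescribed size $n_0$, take $B=\lfloor n_0^{1/4}/3\rfloor$ and $L=\lfloor\frac1{10}\log_2n_0\rfloor$, and pad as before.
\end{proof}

Together with Proposition~\ref{prop:upper}(i), this also settles the question for arbitrary lines and a bound on the length. Length two gives $O(n^2)$ superdifferentials, and length three allows $n^{\Omega(\log n)}$.

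\section{Conclusions and Future Work}\label{sec:concl}

Exactness at a constant level of the superdifferential hierarchy makes each maximization easy. It does not make a one-parameter family of maximizations easy. We showed that the polynomial bound along lines ends immediately above the level of $M^\natural$-concave functions, and that for hereditary families of demand types it ends exactly at ASC.

Our results locate the boundary of polynomial behavior, but they do not determine the growth rate beyond it. The following questions remain open.
\begin{itemize}
\item We have no subexponential upper bound on $N_f(p,q)$ at level $(3,3)$. Is the true order quasi-polynomial at every fixed level? If so, Proposition~\ref{prop:demand} would give a quasi-polynomial algorithm for optimal contracts.

\item The functions of Section~\ref{sec:class} need not be submodular, and those of Section~\ref{sec:main} are allowed two-for-two exchanges. Is the count polynomial for submodular functions with only the types $(0,1)$, $(1,1)$ and $(1,2)$?

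\item Large numbers are needed in our constructions, since $N_f(p,q)\le\|q\|_1+1$ for integral $q$. How short can the bit length of $q$ be in a superpolynomial example?
\end{itemize}

\end{document}
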